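\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfz}{\mathbf{0}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\idx}[1]{\llbracket #1 \rrbracket}

\title{A short proof of the spanning hyperplane description\\ for combinatorial disjunctive constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ideal mixed-integer formulations for many disjunctive constraints can be read off from a theorem of Huchette and Vielma. It describes the convex hull of an embedded union of faces of a simplex, using two inequalities for each hyperplane spanned by certain differences of codes. The published proof sorts the facets into three cases and eliminates one of them by a long tilting argument. We give a proof in three short steps, with no case analysis, whose only tools are Farkas' lemma and the existence of a vertex in a pointed polyhedron. It covers both published versions of the theorem and does not need the codes to be in convex position. After a change to the equations of the system, it also does without the connectivity hypothesis.
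\end{abstract}

\section{Introduction}

A disjunctive constraint asks that a point lie in one of $d$ given polytopes. One way to model it by mixed-integer programming (MIP) is to label the polytopes with codes $h^1,\ldots,h^d \in \bbR^r$, append to each polytope its code, and take the convex hull of the result~\cite{Vielma:2018}. For suitable codes this hull is the linear programming relaxation of an ideal formulation. The modeling task then comes down to listing inequalities that describe the hull.

Vielma~\cite[Proposition 2]{Vielma:2018} found such a list for the SOS2 constraint with 0-1 codes, and recovered from it the logarithmic formulation of Vielma and Nemhauser~\cite{Vielma:2011}. Huchette and Vielma~\cite[Theorem 1]{HV:2017} extended the list to real codes and to every union of faces of a simplex whose intersection graph is connected. They later weakened connectivity to a condition on dimensions~\cite[Theorem 1]{HV:2019}. Their theorem yields small formulations for piecewise linear functions and for relaxations of the annulus.

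The proofs in \cite[Section 5.2]{HV:2017} and \cite[Appendix A]{HV:2019} follow the same plan. They fix a facet, collect the code differences that are tight on it, and distinguish three cases by the rank of this collection. Most of the work goes into excluding low rank. For this they build a cone of inequalities, show that a section of it is pointed and has dimension at least two, and tilt the facet within a planar subcone. We know of no other published proof of the theorem.

The literature on Cayley polytopes~\cite{Huber:2000,Vielma:2019} suggests a second route. Grouping the vertices of the hull by the simplex vertex beneath them exhibits it as a Cayley polytope. Its facets, apart from variable bounds, then correspond to the facets of a Minkowski sum. Qu and Lee~\cite[Proposition 3.1]{Qu:2026} give a concise proof of this correspondence for full-dimensional summands. For staircase simplices they also derive a spanning condition on the facet normals~\cite[Lemma 2.5]{Qu:2026}. Adapted to our setting, where summands may be segments or points, this route would compute the dimensions of the hull and its faces, treat separately the facets that miss a summand, and decompose the faces of the Minkowski sum.

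Our proof needs none of these steps. The contributions of this note are the following.

\begin{itemize}
    \item \textbf{A short proof of the theorem of Huchette and Vielma.} We separate a point from the hull by a basic Farkas certificate, whose kernel is spanned by vertices of the hull. Restricting this kernel to the code space gives the spanned hyperplane at once. The whole argument consists of Lemma~\ref{lem:farkas} and Section~\ref{sec:main-proof}.
    \item \textbf{A description without connectivity.} The hypothesis enters the proof at a single point. Changing the equations of the system removes it, with no additional inequalities.
\end{itemize}

The ingredients are not new. Lemma~\ref{lem:farkas} is classical, and the tight code differences come from~\cite{HV:2017}. The regrouping in Step 2 is the linear algebra behind the dimension formula for Cayley polytopes, as in \cite[Proposition 3.1(b)]{Qu:2026}. What we add is the observation that applying it to a basic certificate is enough to prove the theorem.

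\section{Preliminaries}

We keep the notation of~\cite{HV:2017}. Thus $\idx{n} = \{1,\ldots,n\}$, the unit vectors are $\bfe^v$, and $\Delta^n = \Conv(\{\bfe^1,\ldots,\bfe^n\})$ is the unit simplex. The span of the empty set is $\{\bfz\}$.

\subsection{Embeddings of combinatorial disjunctive constraints}

Let $\calT = (T^i)_{i=1}^d$ be a family of distinct nonempty sets with union $\idx{n}$, and let $P(T^i) = \Conv(\{\bfe^v : v \in T^i\})$. The associated \emph{combinatorial disjunctive constraint} is $\lambda \in \bigcup_{i=1}^d P(T^i)$. An \emph{encoding} is a family $H = (h^i)_{i=1}^d$ of distinct vectors in $\bbR^r$. The polytope to be described is
\[
    Q = Q(\calP(\calT),H) = \Conv\Big(\bigcup_{i=1}^d P(T^i) \times \{h^i\}\Big).
\]
Equivalently,
\[
    Q = \Conv(B), \qquad \text{where } B = \{(\bfe^v,h^s) : s \in \idx{d},\ v \in T^s\}.
\]
If $H$ is in convex position, meaning that each code is a vertex of $\Conv(H)$, then the conditions $(\lambda,z) \in Q$ and $z \in H$ give an ideal formulation of the constraint~\cite{HV:2017}.

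\subsection{Basic Farkas certificates}

We use two textbook facts~\cite[Chapters 7 and 8]{Schrijver:1986}. The first is Farkas' lemma: if $p$ is not a nonnegative combination of a finite set $B$, then some $w$ has $w \cdot p < 0$ and $w \cdot x \geq 0$ for all $x \in B$. The second is that a nonempty polyhedron in a Euclidean space $W$ whose constraint vectors span $W$ has a vertex, that is, a point at which the tight constraint vectors span $W$. Together they give the following form of the fundamental theorem of linear inequalities~\cite[Theorem 7.1]{Schrijver:1986}.

\begin{lemma} \label{lem:farkas}
    Let $B \subset \bbR^N$ be finite, and suppose that $p \in \bbR^N$ is not a nonnegative combination of $B$. Then there is a $w$ with $w \cdot p < 0$ and $w \cdot x \geq 0$ for all $x \in B$, such that every $q \in \Span(B)$ with $w \cdot q = 0$ is a linear combination of $B_0 = \{x \in B : w \cdot x = 0\}$.
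\end{lemma}
\begin{proof}
    Let $W = \Span(B \cup \{p\})$. The polyhedron $\{w \in W : w \cdot p = -1,\ w \cdot x \geq 0 \ \forall x \in B\}$ is nonempty, as it contains a multiple of the projection onto $W$ of any Farkas certificate. Take a vertex $w$, so that $B_0 \cup \{p\}$ spans $W$. When $q$ is written as a combination of these vectors, the coefficient of $p$ is $-w \cdot q = 0$.
\end{proof}

\subsection{Statement of the main result}

Define the intersecting pairs, their code differences, and the span of these differences by
\[
    D = \{\{i,j\} : i < j,\ T^i \cap T^j \neq \emptyset\}, \qquad
    C = \{h^j - h^i : \{i,j\} \in D,\ i<j\}, \qquad
    \calL = \Span(C).
\]
For $b \in \bbR^r$ let $M(b;\calL) = \{y \in \calL : b \cdot y = 0\}$. A \emph{hyperplane spanned by $C$ in $\calL$} is a subspace of codimension one in $\calL$ that is the span of a subset of $C$. Fix vectors $b^1,\ldots,b^\Gamma \in \bbR^r$ such that $\{M(b^k;\calL)\}_{k=1}^\Gamma$ is the set of all such hyperplanes.

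\begin{theorem}[Huchette and Vielma~\cite{HV:2017,HV:2019}] \label{thm:main}
    Suppose that the graph $(\idx{d},D)$ is connected, or that $\dim(\calL) = \dim(\aff(H))$. Then $(\lambda,z) \in Q$ if and only if
    \begin{subequations} \label{eqn:system}
    \begin{gather}
        \sum_{v=1}^n \min_{s : v \in T^s}\{b^k \cdot h^s\} \lambda_v \leq b^k \cdot z \leq \sum_{v=1}^n \max_{s : v \in T^s}\{b^k \cdot h^s\} \lambda_v \quad \forall k \in \idx{\Gamma} \label{eqn:ineq} \\
        (\lambda,z) \in \Delta^n \times \aff(H). \label{eqn:ambient}
    \end{gather}
    \end{subequations}
\end{theorem}

The first hypothesis is that of \cite{HV:2017} and the second is that of \cite{HV:2019}. Both papers also assume that $H$ is in convex position, which we will not need. The proof is in Section~\ref{sec:main-proof} and does not depend on the next section.

\section{Formulations for disconnected constraints}

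Huchette and Vielma~\cite[Section 4.1]{HV:2017} handle a disconnected family by adding an artificial element to every $T^i$. This enlarges $C$ to the set of all code differences, and so can add many hyperplanes. One can instead keep $C$ and change the equations. The ones we use are those of the affine hull of a Cayley embedding~\cite[Proposition 4]{Vielma:2019}.

\begin{proposition} \label{prop:disconnected}
    Let $\calT$ and $H$ be arbitrary, and for each $v \in \idx{n}$ fix an index $s(v)$ with $v \in T^{s(v)}$. Then $(\lambda,z) \in Q$ if and only if \eqref{eqn:ineq} holds and
    \begin{equation} \label{eqn:general-ambient}
        \lambda \in \Delta^n, \qquad z - \sum_{v=1}^n \lambda_v h^{s(v)} \in \calL.
    \end{equation}
\end{proposition}

We prove this in Section~\ref{sec:disconnected-proof}. For an example, take $\calT = (\{1,2\},\{2,3\},\{4,5\})$, which models a piecewise linear function with three pieces and one jump, and take the codes $(0,0)$, $(1,0)$, $(0,1)$. Here $C = \{(1,0)\}$, the only spanned hyperplane is $\{\bfz\}$, and we may choose $b^1 = (1,0)$. Proposition~\ref{prop:disconnected} describes $Q$ by
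\[
    \lambda_3 \leq z_1 \leq \lambda_2 + \lambda_3, \qquad z_2 = \lambda_4 + \lambda_5, \qquad \lambda \in \Delta^5.
\]
System~\eqref{eqn:system} would leave $z_2$ unconstrained, since $\aff(H) = \bbR^2$.

\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:main-proof}

\begin{proof}
For $b \in \bbR^r$ define the linear function
\[
    g_b(\lambda,z) = \sum_{v=1}^n \max_{s : v \in T^s}\{b \cdot h^s\} \lambda_v - b \cdot z.
\]
Then \eqref{eqn:ineq} says that $g_{b^k} \geq 0$ and $g_{-b^k} \geq 0$ for each $k$. Every point of $B$ satisfies these inequalities and \eqref{eqn:ambient}, hence so does every point of $Q$. For the converse, let $p = (\lambda,z) \notin Q$ satisfy \eqref{eqn:ambient}. We show that $p$ violates \eqref{eqn:ineq}.

\medskip\noindent\emph{Step 1: Separate $p$.}
A nonnegative combination of $B$ equal to $p$ would be a convex combination, because $\sum_v \lambda_v = 1$. So Lemma~\ref{lem:farkas} applies and gives a vector $w = (a,-b) \in \bbR^n \times \bbR^r$. Its nonnegativity on $B$ means that $a_v \geq b \cdot h^s$ whenever $v \in T^s$. Since $\lambda \geq \bfz$,
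\[
    g_b(p) \leq a \cdot \lambda - b \cdot z = w \cdot p < 0.
\]

\medskip\noindent\emph{Step 2: $M(b;\calL)$ is spanned by vectors of $C$.}
Take $y \in M(b;\calL)$. For each $c \in C$, the vector $(\bfz,c)$ is a difference of two points of $B$, so $(\bfz,y) \in \Span(B)$. Also $w \cdot (\bfz,y) = 0$. Lemma~\ref{lem:farkas} therefore gives
\[
    (\bfz,y) = \sum_{v,s} \alpha_{v,s} \, (\bfe^v,h^s),
\]
where the sum is over the pairs with $v \in T^s$ and $b \cdot h^s = a_v$. The first $n$ coordinates say that $\sum_s \alpha_{v,s} = 0$ for each $v$. Choosing one such pair $(v,t(v))$ for each $v$ that occurs, we get
\[
    y = \sum_{v,s} \alpha_{v,s} \, \big(h^s - h^{t(v)}\big).
\]
Each difference here is zero or lies in $\pm C$, because $v \in T^s \cap T^{t(v)}$. It is orthogonal to $b$, because $b \cdot h^s = a_v = b \cdot h^{t(v)}$. Hence $C \cap M(b;\calL)$ spans $M(b;\calL)$.

\medskip\noindent\emph{Step 3: Replace $b$ by $\pm b^k$.}
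If $u \in \calL^\perp$, then $y \mapsto u \cdot y$ is constant on $\aff(H)$. Under the first hypothesis, this is because $u \cdot h^i = u \cdot h^j$ along every edge of a connected graph. Under the second, it is because the inclusion $\calL \subseteq \aff(H) - h^1$ is an equality. So \eqref{eqn:ambient} gives
\begin{equation} \label{eqn:invariance}
    g_{b'+u}(p) = g_{b'}(p) \qquad \forall b' \in \bbR^r,\ u \in \calL^\perp.
\end{equation}
As $g_b(p) < 0 = g_{\bfz}(p)$, it follows that $b \notin \calL^\perp$. Thus $M(b;\calL)$ is a hyperplane of $\calL$, and by Step 2 it equals some $M(b^k;\calL)$. Linear functions on $\calL$ with the same kernel are proportional, so $b = \pm\tau b^k + u$ with $\tau > 0$ and $u \in \calL^\perp$. By \eqref{eqn:invariance}, $\tau\, g_{\pm b^k}(p) = g_b(p) < 0$, and $p$ violates \eqref{eqn:ineq}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disconnected}} \label{sec:disconnected-proof}

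\begin{proof}
If $v \in T^s$, then $h^s - h^{s(v)} \in \calL$. So every point of $B$, and hence of $Q$, satisfies \eqref{eqn:general-ambient} as well as \eqref{eqn:ineq}. Conversely, let $p = (\lambda,z) \notin Q$ satisfy \eqref{eqn:general-ambient}. Steps 1 and 2 above use only $\lambda \in \Delta^n$, and Step 3 uses the hypothesis only to obtain \eqref{eqn:invariance}. For $u \in \calL^\perp$ we have $u \cdot h^s = u \cdot h^{s(v)}$ whenever $v \in T^s$, so
\[
    g_{b'+u}(p) - g_{b'}(p) = u \cdot \Big(\sum_{v=1}^n \lambda_v h^{s(v)} - z\Big) = 0.
\]
Thus \eqref{eqn:invariance} still holds, and $p$ violates \eqref{eqn:ineq} as before.
\end{proof}

\end{document}
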